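# State Feedback in Path-Dependent McKean–Vlasov Control with Smooth Interaction: A Sharp Logarithmic Particle Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle in a controlled mean-field system can base its decisions on its own noise or on its own state. We show that these two choices have very different finite-population errors. We consider finite-horizon path-dependent problems with bounded Lipschitz data, whose dynamics depend on the flow of marginal laws through smooth statistics. The volatility may be degenerate and controlled, and no convexity is assumed. With $M$ particles, noise feedback approximates the McKean–Vlasov value at an algebraic rate. We prove that privately randomised state feedback approximates it at rate $(\log M)^{-2}$, and that this is the exact worst-case order in dimension at least two. We also exhibit a single Markovian linear–quadratic problem with bounded controls in which state feedback attains no algebraic rate. Finally, when the interaction acts along noise of strength $\eta$, an algebraic rate is restored, with a constant whose logarithm has worst-case order $\eta^{-2/3}$.

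## 1 Introduction

McKean–Vlasov (MKV) control replaces a large cooperative population by one representative agent. A main purpose of this reduction is to produce policies that the agents of a finite population can execute separately, each from its own information.

For path-dependent problems, Bokanowski, Chassagneux, Li and Reisinger [3] study two versions of "its own information". In *noise feedback*, an agent uses its initial condition and its past Brownian increments. In *state feedback*, it uses its past states. Their Theorem 4.1 identifies the two values for the time-discretised MKV problem. They formulate a particle system for each class, but their particle estimate, Theorem 5.1, covers noise feedback only.

The remaining class is the one available outside a simulator. An agent sees its state, and it cannot recover its noise from that state, because its drift depends on an unobserved empirical measure. It therefore reacts to fluctuations of the population as if they were its own noise, and these reactions feed back into the population. We determine how much this costs when the policy is chosen as well as possible.

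**Our work.** Let $V$ be the MKV value. Let $V^M_W$ and $V^M_X$ be the $M$-particle values under noise and state feedback, with private randomisation allowed. Our general results assume bounded Lipschitz data, interaction through the flow of marginal laws, and smooth interaction statistics in the dynamics (Assumption 2.1). In this class $|V^M_W-V|\le CM^{-\gamma}$ for an explicit $\gamma>0$ (Proposition 3.3). For state feedback we prove the following.

- **A general upper bound.** Every noise-feedback policy can be converted into a state-feedback policy, common to all particles, at a cost of order $(\log M)^{-2}$ (Theorem 4.1). This requires no ellipticity, no convexity and no regularity of the original policy.

- **A matching lower bound.** In dimension $d\ge2$, for all large $M$,
$$
\frac{c}{(\log M)^{2}}\ \le\ \sup\,|V_X^M-V|\ \le\ \frac{C}{(\log M)^{2}},
$$
where the supremum is over problems with fixed dimensions and fixed bounds on the data (Theorem 5.1). The lower bound covers nonlinear, history-dependent, randomised policies that may differ between particles.

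- **A single problem with no algebraic rate.** Consider the problem of minimising $\mathbb E\int_0^1x_t^2\,dt$ subject to
$$
dx_t=(\mathbb E[z_t]-t^2\alpha_t)\,dt+t^4\,dW_t,\qquad dz_t=\alpha_t\,dt,\qquad x_0=z_0=0,\qquad |\alpha_t|\le1. \tag{1.1}
$$
Here $|V_W^M-V|\le CM^{-1/2}$, whereas $V_X^M-V\ge c(\log M)^{-15}$ for all large $M$ (Theorem 5.2).

- **The role of the noise.** If the interaction acts along noise of strength $\eta$ (Assumption 2.2), the error is at most $C\exp(C\eta^{-2/3})M^{-\gamma}$. For $d\ge2$, the power $2/3$ cannot be lowered (Theorems 4.1 and 5.1).

For the upper bound, each particle runs an observer that generates an artificial Brownian motion. The observer reproduces the effect of the true noise to accuracy $\varepsilon$, and fluctuations of the population grow under it at rate at most $C\varepsilon^{-1/2}$. For the lower bounds, we exchange particles between two copies of the system. This shows that policies which regulate every particle accurately cannot suppress an unstable collective mode.

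**Related work on particle approximation.** Convergence of the centralised values was proved by Lacker [16] and by Djete, Possamaï and Tan [8]. Algebraic rates for Markovian problems appear in [4, 6, 7, 21]. Laurière and Talbi [18] obtain a logarithmic upper bound for centralised problems that depend on the full path law. Their logarithm comes from the dimension of the discretised path space. In our class the centralised error is algebraic, and the logarithm is caused by the information constraint alone.

**Related work on decentralised feedback.** Carmona and Delarue [5] construct nearly optimal state feedbacks under convexity assumptions that make the optimal feedback Lipschitz. Jackson and Lacker [14] obtain sharp bounds for distributed controls with convex costs and uncoupled dynamics, and note in their Section 1.4 that coupled states lie outside their method. For an invertible diffusion that does not depend on the law, Girsanov's theorem gives propagation of chaos with measurable drifts [17].

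For infinite-horizon linear–quadratic models, it is known that the standard decentralised feedback needs an extra stability condition on the population mean. See Wang and Zhang [22, Assumption A4] and, for networks, Fax and Murray [10]. Our examples exploit an instability of this kind, associated with an unstable zero in the sense of [12]. Analysing linear policies would not suffice, because nonlinear policies can do better under decentralised information [23]. We know of no earlier sharp rate for the optimal state-feedback value with coupled degenerate dynamics on a finite horizon.

**Organization.** Section 2 defines the problems and Section 3 treats noise feedback. Sections 4 and 5 contain the upper and lower bounds for state feedback. Auxiliary proofs are in Section 6.

**Notation.** The horizon is $[0,1]$. We use $|\cdot|$ for Euclidean, Frobenius and Hilbert norms, and $H(\cdot|\cdot)$ for relative entropy. Put $\mathscr C=C([0,1];\mathbb R^d)$ and $\mathscr M=C([0,1];\mathcal P_2(\mathbb R^d))$. For a path $x$ and flows of measures $\mu,\nu$, let
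$$
|x|_t^2=|x_t|^2+\int_0^t|x_s|^2ds,\qquad \|x\|_\infty=\sup_{t\le1}|x_t|,\qquad \mathbf d_t(\mu,\nu)=\sup_{s\le t}\mathcal W_2(\mu_s,\nu_s).
$$
Throughout, $\gamma=1/(4d+16)$.

## 2 The Control Problem and Its Particle Approximations

### 2.1 Problem setup

Fix dimensions $d,\ell\ge1$ and a constant $L\ge3$. Unless stated otherwise, constants $C$ depend only on $(d,\ell,L)$. Let $A$ be a compact metric space and $\nu_0$ an initial law, and consider Borel maps
$$
(b,\sigma,f):[0,1]\times\mathscr C\times\mathscr M\times A\to\mathbb R^d\times\mathbb R^{d\times\ell}\times\mathbb R,\qquad g:\mathscr C\times\mathscr M\to\mathbb R .
$$

**Assumption 2.1.**

(i) The law $\nu_0$ is supported in $\{|x|\le L\}$. The maps $b,\sigma,f,g$ are bounded by $L$, and $b,\sigma,f$ are continuous in $a$.

(ii) There is a $C^3$ map $\varphi$ from $\mathbb R^d$ to a separable Hilbert space, with derivatives of orders one to three bounded by $L$, such that for $F\in\{b,\sigma\}$,
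$$
|F(t,x,\mu,a)-F(t,x',\mu',a)|\le L\big(|x-x'|_t+\mathbf d^\varphi_t(\mu,\mu')\big),
$$
where $\mathbf d^\varphi_t(\mu,\mu')=\sup_{s\le t}|\langle\mu_s-\mu'_s,\varphi\rangle|$.

(iii) The costs satisfy
$$
\begin{aligned}
|f(t,x,\mu,a)-f(t,x',\mu',a)|&\le L\big(|x-x'|_t+\mathbf d_t(\mu,\mu')\big),\\
|g(x,\mu)-g(x',\mu')|&\le L\big(|x-x'|_1+\mathbf d_1(\mu,\mu')\big).
\end{aligned}
$$

Note that $\mathbf d^\varphi_t\le L\,\mathbf d_t$. Condition (ii) covers interaction through means, and through smooth kernels by taking $\varphi(x)=\delta_x\in H^{-s}$ with $s$ large. The seminorm $|x|_t$ dominates the $L^2$ norm of the stopped path used in [3]. Compared with [3], we restrict the law dependence and require bounded data. On the other hand, we allow controlled volatility and drop Filippov's condition.

The next condition is imposed only where it is mentioned.

**Assumption 2.2 (Interaction along the noise).** There is $\eta\in(0,1]$ such that, for all $(t,x,\mu,\mu',a)$,
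$$
b(t,x,\mu,a)-b(t,x,\mu',a)=\sigma(t,x,\mu,a)\,u\quad\text{for some }u\text{ with }|u|\le\eta^{-1}\mathbf d^\varphi_t(\mu,\mu').
$$

This holds if $\sigma\sigma^\top\ge(L\eta)^2\,\mathrm{Id}$. It also holds, with $\eta=1$, if $b$ does not depend on $\mu$.

A *control system* is a filtered probability space carrying a Brownian motion $W$, an $\mathcal F_0$-measurable $\xi\sim\nu_0$, and a progressive $A$-valued process $\alpha$. Its state is the unique solution of
$$
dX_t=b(t,X,\mu,\alpha_t)\,dt+\sigma(t,X,\mu,\alpha_t)\,dW_t,\qquad X_0=\xi,\qquad\mu_t=\mathcal L(X_t). \tag{2.1}
$$
The value $V$ is the infimum, over control systems, of $J=\mathbb E\,\Phi(X,\mu,\alpha)$, where
$$
\Phi(x,\mu,\alpha)=\int_0^1f(t,x,\mu,\alpha_t)\,dt+g(x,\mu).
$$

### 2.2 Three particle values

Let $M\ge2$. For $i\le M$, take mutually independent initial states $\xi^i\sim\nu_0$, Brownian motions $W^i$, and seeds $U^i$ uniform on $[0,1]$. Given controls that are progressive in the augmented filtration of these inputs, set
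$$
dX^i_t=b(t,X^i,\mu^M,\alpha^i_t)\,dt+\sigma(t,X^i,\mu^M,\alpha^i_t)\,dW^i_t,\qquad X_0^i=\xi^i,\qquad\mu^M_t=\frac1M\sum_i\delta_{X^i_t}, \tag{2.2}
$$
and $J^M=\frac1M\sum_i\mathbb E\,\Phi(X^i,\mu^M,\alpha^i)$. The centralised value $V^M$ is the infimum of $J^M$ over all such controls.

A feedback profile consists of a finite grid $0=t_0<\dots<t_N=1$ and Borel maps $\psi^i_k$. On $[t_k,t_{k+1})$ it prescribes
$$
\alpha^i_t=\psi^i_k(U^i,\xi^i,W^i_{\cdot\wedge t_k})\quad\text{(noise feedback)}\qquad\text{or}\qquad\alpha^i_t=\psi^i_k(U^i,X^i_{\cdot\wedge t_k})\quad\text{(state feedback)}.
$$
In either case (2.2) is well posed, by induction over the grid. The infima of $J^M$ over all grids and maps are $V^M_W$ and $V^M_X$. Both are at least $V^M$.

The grids may be arbitrarily fine and the state equation is not discretised, so these values contain no time-discretisation error. A single noise-feedback policy $\psi$ also defines a control system for (2.1), whose cost we denote by $J(\psi)$.

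## 3 Feedback in the Noise

We begin with two laws of large numbers that tolerate a change of measure. Transferring such estimates through relative entropy is a standard device in propagation of chaos [13]. The proofs for this section are in Section 6.1.

**Lemma 3.1.** *Suppose $H(\mathbb P|\mathbb Q)\le Mh$. Let $F^1,\dots,F^M$ take values in a separable Hilbert space, be bounded by $K$, and be i.i.d. under $\mathbb Q$. Then, with an absolute constant $C$,*
$$
\mathbb E_{\mathbb P}\Big|\frac1M\sum_iF^i-\mathbb E_{\mathbb Q}F^1\Big|^2\le CK^2\big(h+M^{-1}\big).
$$

Call an Itô process *$L$-bounded* if its initial value, drift and diffusion matrix are bounded by $L$.

**Lemma 3.2.** *Suppose $H(\mathbb P|\mathbb Q)\le Mh$ with $h\le1$. Let $Y^i$ be i.i.d. $L$-bounded Itô processes under $\mathbb Q$, with marginal flow $\nu$. Let $X^i$ be $L$-bounded Itô processes under $\mathbb P$, with empirical flow $\mu^M$. Then*
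$$
\mathbb E_{\mathbb P}\,\mathbf d_1(\mu^M,\nu)^2\le\frac CM\sum_i\mathbb E_{\mathbb P}\|X^i-Y^i\|_\infty^2+C\big(h+M^{-1}\big)^{2\gamma}.
$$

**Proposition 3.3.** *Under Assumption 2.1, $V$ is the infimum of $J(\psi)$ over noise-feedback policies, and*
$$
V-CM^{-\gamma}\le V^M\le V^M_W\le V+CM^{-\gamma}.
$$

We have not optimised $\gamma$, since we only need these errors to be algebraic.

## 4 Feedback in the State: Upper Bounds

**Theorem 4.1.** *Suppose Assumption 2.1 holds. For every noise-feedback policy $\psi$, every $\varepsilon\in(0,1]$ and every $M\ge2$, there is a state-feedback policy, common to all particles, whose cost satisfies*
$$
|J^M-J(\psi)|\le C\varepsilon+Ce^{C/\sqrt\varepsilon}M^{-\gamma}. \tag{4.1}
$$
*Consequently,*
$$
|V^M_X-V|\le C(\log M)^{-2}. \tag{4.2}
$$
*If Assumption 2.2 also holds, then $e^{C/\sqrt\varepsilon}$ may be replaced by $e^{C\eta^{-2/3}}$ in (4.1), and*
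$$
|V^M_X-V|\le Ce^{C\eta^{-2/3}}M^{-\gamma}. \tag{4.3}
$$

We first describe the observer in the MKV limit, then implement it in the particle system, and finally estimate its stability.

### 4.1 The nominal observer

Fix $\psi$ and $\varepsilon$. Since the volatility need not be invertible, we use a regularised inverse. For $\varsigma,\bar\varsigma\in\mathbb R^{d\times\ell}$, define
$$
\rho^2=\varepsilon^2+|\varsigma-\bar\varsigma|^2,\qquad\Gamma=\varsigma^\top(\varsigma\varsigma^\top+\rho^2\mathrm{Id})^{-1},\qquad R=\Gamma\varsigma,\qquad S=(\mathrm{Id}-R^2)^{1/2},
$$
and put $\Sigma_1=\varsigma R$ and $\Sigma_2=\varsigma S$.

**Lemma 4.2.** *These matrices are smooth functions of $(\varsigma,\bar\varsigma)$. The matrices $R,S$ are symmetric, commute, and satisfy $R^2+S^2=\mathrm{Id}$. Moreover,*
$$
\|\bar\varsigma\,\Gamma\|_{\rm op}\le\tfrac32,\qquad|\Sigma_1-\bar\varsigma|+|\Sigma_2|\le C\big(\varepsilon+|\varsigma-\bar\varsigma|\big),
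$$
*and $\Sigma_1,\Sigma_2$ are $C$-Lipschitz in $\varsigma$, uniformly in $\bar\varsigma$ and $\varepsilon$.*

The proof is in Section 6.2.

Let $\bar\mu$ be the flow of (2.1) under $\psi$. Given a uniform seed $\bar U$ and a continuous semimartingale $\bar W$ starting at zero, define the *internal model*
$$
\begin{gathered}
\alpha_t=\psi_k(\bar U,\xi,\bar W_{\cdot\wedge t_k})\ \text{ on }[t_k,t_{k+1}),\qquad\bar\sigma_t=\sigma(t,\bar X,\bar\mu,\alpha_t),\\
d\bar X_t=b(t,\bar X,\bar\mu,\alpha_t)\,dt+\bar\sigma_t\,d\bar W_t,\qquad\bar X_0=\xi .
\end{gathered}\tag{4.4}
$$
Take independent $\xi$, $\bar U$, $Z_0\sim N(0,\varepsilon^2\mathrm{Id}_d)$ and $\ell$-dimensional Brownian motions $W^0,B^0,W^\perp$. The *nominal system* consists of (4.4) and
$$
d\bar W_t=dB^0_t+\varepsilon^{-2}\bar\sigma_t^\top Z^0_t\,dt,\qquad dZ^0_t=\bar\sigma_t\,(dW^0_t-d\bar W_t),\qquad Z_0^0=Z_0, \tag{4.5}
$$
$$
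dX^0_t=b(t,X^0,\mu^0,\alpha_t)\,dt+\Sigma_1(\sigma^0_t,\bar\sigma_t)\,dW^0_t+\Sigma_2(\sigma^0_t,\bar\sigma_t)\,dW^\perp_t,\qquad X^0_0=\xi, \tag{4.6}
$$
where $\sigma^0_t=\sigma(t,X^0,\mu^0,\alpha_t)$ and $\mu^0_t=\mathcal L(X^0_t)$.

On each grid interval, (4.4)–(4.5) has locally Lipschitz coefficients of linear growth. Once it is solved, (4.6) is a Lipschitz MKV equation. The nominal system therefore has a pathwise unique strong solution. The covariance rate of $X^0$ is $\sigma^0(\sigma^0)^\top$.

The next lemma shows that the drift in (4.5) is invisible in the filtration of $\bar W$. The same principle underlies the inconspicuous insider of Back [2].

**Lemma 4.3.** *In the nominal system, $\bar W$ is a Brownian motion independent of $(\xi,\bar U)$. Moreover,*
$$
\sup_t\mathbb E|X^0_t-\bar X_t|^2\le C\varepsilon^2,\qquad\big|\mathbb E\,\Phi(X^0,\mu^0,\alpha)-J(\psi)\big|\le C\varepsilon .
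$$

**Proof.** We use the conditionally Gaussian filter [20, Theorems 12.6 and 12.7] in the following form. Suppose
$$
dZ=FZ\,dt+G_1\,dW^0+G_2\,dB^0,\qquad d\bar W=HZ\,dt+dB^0,
$$
where $F,G_1,G_2,H$ are bounded nonanticipative functionals of $\bar W$, and $Z_0$ is Gaussian and independent of the noises. Then the law of $Z_t$ given $\bar W_{\cdot\wedge t}$ is Gaussian. Its mean $\hat z$ and covariance $P$ are the unique solution of
$$
d\hat z=F\hat z\,dt+K(d\bar W-H\hat z\,dt),\qquad\dot P=FP+PF^\top+G_1G_1^\top+G_2G_2^\top-KK^\top,
$$
where $K=G_2+PH^\top$.

Conditionally on $(\xi,\bar U)$, the process $\bar\sigma$ is a bounded nonanticipative functional of $\bar W$. System (4.5) has the above form with
$$
F=-\varepsilon^{-2}\bar\sigma\bar\sigma^\top,\qquad G_1=-G_2=\bar\sigma,\qquad H=\varepsilon^{-2}\bar\sigma^\top .
$$
The filter equations are solved by $P=\varepsilon^2\mathrm{Id}$, $K=0$ and $\hat z=0$. Thus $Z^0_t\sim N(0,\varepsilon^2\mathrm{Id})$, and $\bar W$ is a martingale in the filtration generated by $(\xi,\bar U,\bar W)$. Lévy's theorem gives the first claim. In particular, $(\bar X,\alpha)$ has the law of the state and control in (2.1) under $\psi$.

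Subtracting (4.4) from (4.6) gives
$$
X^0_t-\bar X_t=Z^0_t-Z_0+\int_0^t\big(b(s,X^0,\mu^0,\alpha_s)-b(s,\bar X,\bar\mu,\alpha_s)\big)ds+\int_0^t(\Sigma_1-\bar\sigma)\,dW^0+\int_0^t\Sigma_2\,dW^\perp .
$$
Put $u(t)=\sup_{s\le t}\mathbb E|X^0_s-\bar X_s|^2$. Then $\mathbf d_t(\mu^0,\bar\mu)^2\le u(t)$ and $\mathbb E|X^0-\bar X|_t^2\le2u(t)$. Lemma 4.2 yields $u(t)\le C\varepsilon^2+C\int_0^tu$. Gronwall's lemma and Assumption 2.1(iii) finish the proof. $\square$

### 4.2 The state-feedback policy

We omit the particle index. Each particle extracts from its seed four independent objects: a uniform $\bar U$, a vector $Z_0\sim N(0,\varepsilon^2\mathrm{Id})$, and Brownian motions $B,B'$. We work in the filtration that reveals $B,B'$ progressively.

By taking the left derivative of its own quadratic variation, a particle knows $\sigma\sigma^\top(t,X,\mu^M,\alpha_t)$ for almost every $t$. Let $\varsigma_t$ be a Borel selection of a matrix nearest to $\sigma(t,X,\mu^0,\alpha_t)$ in the compact set
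$$
\{\varsigma\in\mathbb R^{d\times\ell}:\ \varsigma\varsigma^\top=\sigma\sigma^\top(t,X,\mu^M,\alpha_t)\}.
$$
If $\sigma$ does not depend on the law, then $\varsigma_t$ is simply the particle's volatility.

With $\Gamma_t,R_t,S_t$ evaluated at $(\varsigma_t,\bar\sigma_t)$, the particle solves (4.4) together with
$$
\begin{gathered}
d\widehat W_t=\Gamma_t\big(dX_t-b(t,X,\mu^0,\alpha_t)\,dt\big)+S_t\,dB'_t,\\
d\bar W_t=dB_t+\varepsilon^{-2}\bar\sigma_t^\top Z_t\,dt,\qquad dZ_t=\bar\sigma_t\,(d\widehat W_t-d\bar W_t).
\end{gathered}\tag{4.7}
$$
It then applies the control $\alpha$ from (4.4).

This is an admissible state feedback. Indeed, once the controls on $[t_k,t_{k+1})$ are fixed, (2.2) determines all states on that interval. Equations (4.4) and (4.7) then form an SDE driven by $(t,X,B,B')$, with locally Lipschitz coefficients of linear growth that are known to the particle. Hence $\bar W_{\cdot\wedge t_{k+1}}$ is almost surely a Borel function of the seed and of $X_{\cdot\wedge t_{k+1}}$. By exchangeability, the same function serves for every particle.

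### 4.3 Stability of the particle system

**Proof of Theorem 4.1.** Put $\Delta_t=\mathbf d^\varphi_t(\mu^M,\mu^0)$ and
$$
\delta_t=b(t,X,\mu^M,\alpha_t)-b(t,X,\mu^0,\alpha_t).
$$
Assumption 2.1 and the choice of $\varsigma_t$ give, almost everywhere,
$$
|\delta_t|\le L\min(2,\Delta_t),\qquad|\varsigma_t-\sigma(t,X,\mu^0,\alpha_t)|\le L\Delta_t. \tag{4.8}
$$

**Step 1. Rotation of the noise.** Choose a progressive orthogonal matrix $O_t$ with $\sigma(t,X,\mu^M,\alpha_t)=\varsigma_tO_t$. Set
$$
d\widetilde W=RO\,dW+S\,dB',\qquad dW^\perp=SO\,dW-R\,dB' .
$$
By Lemma 4.2 and Lévy's theorem, the family $(\widetilde W^i,W^{\perp,i},B^i)_{i\le M}$ is a standard Brownian motion. Also $O\,dW=R\,d\widetilde W+S\,dW^\perp$. Therefore
$$
\begin{aligned}
d\widehat W&=d\widetilde W+\Gamma\delta\,dt,\\
dX&=b(t,X,\mu^M,\alpha_t)\,dt+\Sigma_1(\varsigma,\bar\sigma)\,d\widetilde W+\Sigma_2(\varsigma,\bar\sigma)\,dW^\perp .
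\end{aligned}\tag{4.9}
$$

**Step 2. A change of measure that decouples the observers.** For each particle, solve the pathwise linear equation
$$
\dot\zeta=\bar\sigma(\Gamma\delta-\theta),\qquad\theta=\varepsilon^{-2}\bar\sigma^\top\zeta,\qquad\zeta_0=0 .
$$
Its energy identity is
$$
\frac12\frac d{dt}|\zeta|^2+\varepsilon^2|\theta|^2=\zeta\cdot\bar\sigma\Gamma\delta=\varepsilon^2\,\theta\cdot\Gamma\delta. \tag{4.10}
$$
The first equality gives $|\zeta_t|\le\int_0^t|\bar\sigma\Gamma\delta|$, and then $\varepsilon^2\int_0^t|\theta|^2\le\frac12\big(\int_0^t|\bar\sigma\Gamma\delta|\big)^2$. By Lemma 4.2 and (4.8), $\theta$ is bounded and
$$
\Big(\int_0^t|\theta_s|^2ds\Big)^{1/2}\le\frac C\varepsilon\int_0^t\Delta_s\,ds. \tag{4.11}
$$
The second equality in (4.10) gives $\int_0^t|\theta|^2\le\int_0^t|\Gamma\delta|^2$. Under Assumption 2.2 we have $\Gamma\delta=ROu$ with $|u|\le\Delta/\eta$, and so
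$$
\int_0^t|\theta_s|^2ds\le\eta^{-2}\int_0^t\Delta_s^2\,ds. \tag{4.12}
$$

Now put
$$
W^0=\widetilde W+\int_0^\cdot\theta\,ds,\qquad B^0=B+\int_0^\cdot\theta\,ds,\qquad Z^0=Z-\zeta .
$$
Substituting in (4.7) and using (4.9) shows that $(\bar W,Z^0)$ satisfies exactly (4.5). The processes $\bar W$, $\bar X$ and $\alpha$ are unchanged. Define $X^0$ by (4.6), using the deterministic flow $\mu^0$ and these driving processes.

Let $\mathbb Q$ have density $\mathcal E\big(-\sum_i\int\theta^i\cdot(d\widetilde W^i+dB^i)\big)_1$ with respect to $\mathbb P$. It agrees with $\mathbb P$ on $\mathcal F_0$ and makes $(W^{0,i},B^{0,i},W^{\perp,i})_i$ a Brownian motion. By strong uniqueness, the pairs $(X^{0,i},\alpha^i)$ are i.i.d. under $\mathbb Q$, with the nominal law. Girsanov's formula gives
$$
H\big(\mathbb P|_{\mathcal F_t}\,\big|\,\mathbb Q|_{\mathcal F_t}\big)=Mh(t),\qquad h(t):=\frac1M\sum_i\mathbb E\int_0^t|\theta_s^i|^2ds .
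$$

**Step 3. Growth of the interaction statistics.** Define
$$
y(t)^2=\mathbb E\Delta_t^2,\qquad q(t)^2=\frac1M\sum_i\mathbb E\sup_{s\le t}|X^i_s-X^{0,i}_s|^2 .
$$
Compare (4.6) and (4.9) under $\mathbb P$. By Lemma 4.2 and (4.8), their coefficients differ by at most $C(|X-X^0|_t+\Delta_t)$, apart from an extra drift bounded by $L|\theta|$. The Burkholder–Davis–Gundy inequality and Gronwall's lemma yield
$$
q(t)^2\le C\big(y(t)^2+h(t)\big). \tag{4.13}
$$

The function
$$
\mathcal G(t,x,\mu,a)=D\varphi(x_t)\,b(t,x,\mu,a)+\tfrac12\,\sigma\sigma^\top(t,x,\mu,a):D^2\varphi(x_t)
$$
is bounded, and Lipschitz with respect to $|\cdot|_t+\mathbf d_t^\varphi$. Itô's formula gives
$$
\langle\mu^M_t-\mu^0_t,\varphi\rangle=N_t+\int_0^t\Big(\frac1M\sum_i\mathcal G(s,X^i,\mu^M,\alpha^i_s)-\mathbb E_{\mathbb Q}\,\mathcal G(s,X^{0,1},\mu^0,\alpha^1_s)\Big)ds .
$$
Here $N$ collects the initial sampling error and the stochastic integrals, so $\mathbb E\sup_t|N_t|^2\le C/M$.

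Replacing $(X^i,\mu^M)$ by $(X^{0,i},\mu^0)$ changes the integrand by at most $C(q(s)+y(s))$ in $L^2(\mathbb P)$. To the remaining average, apply Lemma 3.1 on $\mathcal F_s$. With (4.13), we obtain
$$
y(t)\le CM^{-1/2}+C\int_0^t\big(y(s)+\sqrt{h(s)}\big)ds. \tag{4.14}
$$

For $\lambda\ge1$, let $Y=\sup_te^{-\lambda t}y(t)$, which is finite. By (4.11) and Minkowski's inequality, $\sqrt{h(t)}\le CYe^{\lambda t}/(\varepsilon\lambda)$. Thus (4.14) implies
$$
Y\le CM^{-1/2}+C\Big(\frac1\lambda+\frac1{\varepsilon\lambda^2}\Big)Y .
$$
The last term can be absorbed when $\lambda$ is a sufficiently large multiple of $\varepsilon^{-1/2}$. Under Assumption 2.2, estimate (4.12) replaces $1/(\varepsilon\lambda^2)$ by $1/(\eta\lambda^{3/2})$, so a large multiple of $\eta^{-2/3}$ suffices. With $\Lambda=\varepsilon^{-1/2}$ or $\Lambda=\eta^{-2/3}$ respectively, it follows that
$$
\beta:=q(1)^2+h(1)+M^{-1}\le Ce^{C\Lambda}M^{-1}.
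$$

**Step 4. Conclusion.** Suppose $\beta\le1$. Lemma 3.2 gives $\mathbb E\,\mathbf d_1(\mu^M,\mu^0)\le C\beta^\gamma$. Replacing $(X^i,\mu^M)$ by $(X^{0,i},\mu^0)$ in $J^M$ therefore costs at most $C\beta^\gamma$. Applying Lemma 3.1 to $\Phi(X^{0,i},\mu^0,\alpha^i)$, and then Lemma 4.3, we get
$$
|J^M-J(\psi)|\le C\beta^\gamma+C\varepsilon .
$$
For $\beta>1$ this holds because the costs are bounded. This proves (4.1) and its variant under Assumption 2.2.

By Proposition 3.3, $\inf_\psi J(\psi)=V$ and $V_X^M\ge V-CM^{-\gamma}$. For large $M$, take $\varepsilon=(2C/(\gamma\log M))^2$ in (4.1) to obtain (4.2). The remaining values of $M$ are covered by enlarging the constant. Under Assumption 2.2, let $\varepsilon\downarrow0$ to obtain (4.3). $\square$

## 5 Feedback in the State: Lower Bounds

### 5.1 Statement of the lower bounds

In this section, $c$ and $C$ denote positive absolute constants.

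**Theorem 5.1.** *Let $d\ge2$, $\ell\ge1$ and $L\ge3$.*

*(i) For every sufficiently large $M$, there is a problem satisfying Assumption 2.1 for which $V^M_X-V\ge c(\log M)^{-2}$.*

*(ii) For every sufficiently small $\eta$, there is a problem satisfying Assumptions 2.1 and 2.2 for which*
$$
V^M_X-V\ge c\,\eta^{4/3}\qquad\text{whenever}\qquad\eta^{-3}\le M\le\exp(c\,\eta^{-2/3}).
$$

By (ii), a bound $K(\eta)M^{-\gamma'}$ with fixed $\gamma'>0$ can hold throughout this class only if $\log K(\eta)$ is at least of order $\eta^{-2/3}$. The next result shows that slow convergence also occurs for one fixed problem.

**Theorem 5.2.** *For problem (1.1) and all sufficiently large $M$,*
$$
|V^M-V|+|V^M_W-V|\le CM^{-1/2},\qquad V^M_X-V\ge c(\log M)^{-15}.
$$

The quadratic cost in (1.1) is unbounded, so we prove both assertions directly, without Assumption 2.1.

All our examples have $A=[-1,1]$, zero initial state, and particle dynamics
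$$
dx^i_t=\big(m_t-\kappa(t)\alpha^i_t\big)dt+\eta(t)\,dW^i_t,\qquad dz^i_t=\alpha^i_t\,dt,\qquad m_t=\frac1M\sum_iz^i_t, \tag{5.1}
$$
with continuous deterministic $\kappa,\eta\ge0$. Note that $|m_t|\le1$.

The sum $x^i+\kappa z^i$ is not directly controlled. When $\kappa$ is constant, forcing the average of the $x^i$ to vanish leaves the unstable equation $\kappa\,dm=m\,dt+\text{noise}$. The following proposition turns this observation into a bound for every state-feedback profile.

### 5.2 An obstruction for all state-feedback policies

**Proposition 5.3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $M\ge200$ and $\kappa_0,\eta_0\in(0,1]$. Suppose that on $[\tau_0,\tau_1]\subset[0,1]$ the function $\kappa$ is $C^1$ and*
$$
0\le\dot\kappa\le1,\qquad\kappa_0\le\kappa\le4\kappa_0,\qquad\eta_0\le\eta\le16\eta_0 .
$$
*Suppose also that $\tau_1-\tau_0\ge8\kappa_0\log M$ and $\eta_0^2\kappa_0\ge1/M$. Then, under every state-feedback profile, the event*
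$$
G=\Big\{\sup_{\tau_0\le t\le\tau_1}\frac1M\sum_i|x^i_t|^2\le c_0\,\eta_0^2\kappa_0\Big\}
$$
*has probability at most $1/2$.*

**Proof.** Run a second copy of the system, denoted by primes, with the same policies. Give it the same seeds and the same noise up to $\tau_0$, and independent Brownian increments afterwards. By conditional independence, $\mathbb P(G\cap G')\ge\mathbb P(G)^2$. We will show that $\mathbb P(G\cap G')\le1/4$. For $t\in[\tau_0,\tau_1]$, put
$$
D_t=m_t-m'_t,\qquad e_t=\frac1M\sum_i(x^i_t-x'^i_t),\qquad v=\frac{\eta_0^2\kappa_0}{M}\ge M^{-2}.
$$

**Step 1. Exchanging particles.** Let $Y^i_t=\int_{\tau_0}^t(m_s\,ds+\eta\,dW^i_s)$, and condition on $\mathcal F_{\tau_0}$. Since $dx^i=dY^i-\kappa\alpha^i dt$, induction over the grid shows that $(x^i,z^i)$ is a nonanticipative Borel functional of $Y^i$ alone. The same functional maps $Y'^i$ to $(x'^i,z'^i)$. This is the only place where the information constraint is used.

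By Girsanov's theorem, there is an equivalent measure $\mathbb Q$, equal to $\mathbb P$ on $\mathcal F_{\tau_0}$, under which all $2M$ processes $Y^i,Y'^i$ have drift $(m+m')/2$ on $[\tau_0,\tau_1]$. The density process $\mathcal Z_t=d\mathbb P/d\mathbb Q|_{\mathcal F_t}$ is the stochastic exponential of a $\mathbb Q$-martingale with bracket
$$
\Lambda_t=\frac M2\int_{\tau_0}^t\frac{D_s^2}{\eta(s)^2}\,ds .
$$
This bracket is bounded, so $\mathbb E_{\mathbb Q}[\mathcal Z_t^2e^{-\Lambda_t}]=1$.

The drift
$$
\frac{m+m'}2=\frac1{2M}\sum_i\big(z^i(Y^i)+z^i(Y'^i)\big)
$$
is unchanged when $Y^i$ and $Y'^i$ are exchanged for any set of indices. By uniqueness in law for bounded drifts, these exchanges preserve the conditional $\mathbb Q$-law. Hence the $\mathbb Q$-law of the vector with entries $u_i=x^i_t-x'^i_t$ is invariant under all sign changes.

Let $T_t=\sum_iu_i/(\sum_iu_i^2)^{1/2}$, with $0/0=0$. Conditioning on $(|u_i|)_i$ gives $\mathbb E_{\mathbb Q}e^{\lambda T_t}\le e^{\lambda^2/2}$, which is the classical orthant-symmetry argument [9]. Integrating $\lambda$ against $N(0,1/2)$ gives $\mathbb E_{\mathbb Q}e^{T_t^2/4}\le\sqrt2$. By Cauchy–Schwarz,
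$$
\mathbb E_{\mathbb P}\,e^{T_t^2/8-\Lambda_t/2}=\mathbb E_{\mathbb Q}\big[\mathcal Z_te^{-\Lambda_t/2}e^{T_t^2/8}\big]\le2^{1/4}.
$$
Thus $K_t=(T_t^2-4\Lambda_t)^+$ satisfies $\mathbb E_{\mathbb P}K_t\le10$.

On $G\cap G'$ we have $\frac1M\sum_iu_i^2\le4c_0\eta_0^2\kappa_0$. Since $e_t^2=M^{-2}T_t^2\sum_iu_i^2$, it follows that on this event
$$
e_t^2\le8c_0\kappa_0\int_{\tau_0}^tD_s^2\,ds+4c_0vK_t. \tag{5.2}
$$

**Step 2. A weighted energy identity.** Define
$$
n_t=\frac1M\sum_i\int_{\tau_0}^t\eta\,d(W^i-W'^i),\qquad p_t=\int_{\tau_0}^t(1+\dot\kappa)D\,ds,\qquad w_t=\exp\Big(-\int_{\tau_0}^t\frac{1+\dot\kappa}{\kappa}\,ds\Big),
$$
and let $\omega=-\dot w$. The hypotheses give
$$
e^{-2(t-\tau_0)/\kappa_0}\le w_t\le e^{-(t-\tau_0)/(4\kappa_0)},\qquad w_{\tau_1}\le M^{-2},\qquad\kappa_0w\le\kappa^2\omega .
$$
The controls cancel in the differential of $\kappa D+e$, so
$$
\kappa D+e=p+n. \tag{5.3}
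$$
Hence $\frac d{dt}(wp^2)=\omega\big(\kappa^2D^2-(n-e)^2\big)$.

In the rest of the proof, integrals are over $[\tau_0,\tau_1]$. Put $\mathcal R=\int\omega e^2$. Since $|p|\le4$,
$$
\int\omega\kappa^2D^2\le16v+2\int\omega n^2+2\mathcal R .
$$
On $G\cap G'$, estimate (5.2) and Fubini's theorem give
$$
\mathcal R\le8c_0\int\omega\kappa^2D^2+4c_0v\int\omega K .
$$
If $c_0\le1/32$, these two inequalities imply $\mathcal R\le Cc_0\big(v+\int\omega n^2+v\int\omega K\big)$ on that event. Now $\int\omega\le1$ and $\mathbb E\int\omega n^2\le\frac2M\int w\eta^2\le Cv$. Therefore
$$
\mathbb E\big[\mathcal R\,\mathbf 1_{G\cap G'}\big]\le Cc_0v. \tag{5.4}
$$

**Step 3. The noise in the unstable mode.** By (5.3), $d\big(w(\kappa D+e)\big)=-\omega e\,dt+w\,dn$. Thus
$$
\int w\,dn=w_{\tau_1}(\kappa D+e)_{\tau_1}+\int\omega e .
$$
The left side is a centred Gaussian variable with variance $\frac2M\int w^2\eta^2\ge v/4$. On $G\cap G'$, the right side has absolute value at most
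$$
10M^{-2}+\sqrt{\mathcal R}\le\sqrt v/20+\sqrt{\mathcal R}.
$$
Split according to whether $\mathcal R\le v/400$, and use (5.4):
$$
\mathbb P(G\cap G')\le\mathbb P\Big(\Big|\int w\,dn\Big|\le\frac{\sqrt v}{10}\Big)+400\,Cc_0\le0.16+400\,Cc_0 .
$$
This is at most $1/4$ when $c_0$ is small enough. $\square$

### 5.3 Comparison with the McKean–Vlasov value

The representative agent can achieve a much smaller error than the one in Proposition 5.3. The next lemma is proved in Section 6.3.

**Lemma 5.4.** *Suppose $\kappa,\eta>0$ on $(0,1]$ and $\eta^2/\kappa$ is nondecreasing. The equation*
$$
dx^*_t=-\kappa(t)\operatorname{sgn}(x^*_t)\,dt+\eta(t)\,dW_t,\qquad x^*_0=0,
$$
*has a unique strong solution. Its law is symmetric, and*
$$
\mathbb E|x^*_t|^2\le2\big(\eta(t)^2/\kappa(t)\big)^2. \tag{5.5}
$$
*If $\alpha$ is $[-1,1]$-valued and progressive in any filtration in which $W$ is a Brownian motion, then $\hat x_t=\int_0^t(-\kappa\alpha\,ds+\eta\,dW)$ satisfies*
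$$
\mathbb E\big[x^*_t(\hat x_t-x^*_t)\big]\ge0. \tag{5.6}
$$

By symmetry, the control $\operatorname{sgn}(x^*)$ gives $\mathbb E z_t=0$ in the MKV version of (5.1). It therefore produces the state $x=x^*$.

**Proof of Theorem 5.1.** Adding idle coordinates reduces the proof to $d=2$ and $\ell=1$. Put $a_0=\sqrt{c_0}/8$. Take constants $\kappa\in(0,1]$ and $\eta=a_0\kappa^{3/2}$ in (5.1), with
$$
f=0,\qquad g(\mu)=1\wedge\sup_{t\le1}\Big(\int x^2\,\mu_t(dx,dz)\Big)^{1/2}.
$$
In the drift, clip the mean of $z$ to $[-1,1]$, which changes no controlled trajectory. Assumptions 2.1 and 2.2 then hold with $L=3$ and $\varphi(x,z)=z$.

By (5.5), $V\le\sqrt2\,a_0^2\kappa^2$. Suppose that
$$
\max\big(200,(\eta^2\kappa)^{-1}\big)\le M\le e^{1/(8\kappa)}. \tag{5.7}
$$
Proposition 5.3 on $[0,1]$ gives $V^M_X\ge\frac12\sqrt{c_0}\,\eta\sqrt\kappa=4a_0^2\kappa^2$. Hence $V^M_X-V\ge2a_0^2\kappa^2$.

For (i), choose $\kappa=1/(8\log M)$. Then (5.7) holds for large $M$. For (ii), choose $\kappa=(\eta/a_0)^{2/3}$. For small $\eta$ and a suitable $c$, condition (5.7) holds throughout the stated range. $\square$

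**Proof of Theorem 5.2.** Here $\kappa(t)=t^2$ and $\eta(t)=t^4$. In the MKV problem, $x_t-\hat x_t$ is deterministic and $\mathbb E x^*_t=0$. By (5.6), $\mathbb E x_t^2\ge\mathbb E|x^*_t|^2$ for every control. Thus $V=\mathbb E\int_0^1|x^*_t|^2dt$.

Let $x^{*,i}$ be the solution driven by $W^i$. For any centralised control, set
$$
\chi_t=\int_0^tm_s\,ds,\qquad r_t^2=\frac1M\sum_i|x^i_t-x^{*,i}_t|^2 .
$$
We have $x^i=\hat x^i+\chi$ and $|\chi|\le1$. Expanding the square and using (5.6),
$$
J^M-V\ge\mathbb E\int_0^1r_t^2\,dt+2\,\mathbb E\int_0^1\chi_t\,\frac1M\sum_ix^{*,i}_t\,dt\ge\mathbb E\int_0^1r_t^2\,dt-CM^{-1/2}. \tag{5.8}
$$
The controls $\alpha^i=\operatorname{sgn}(x^{*,i})$ give $x^i=x^{*,i}+\chi$ with $\mathbb E\chi_t^2\le1/M$, so their cost is at most $V+C/M$. They are $L^2$ limits of noise-feedback controls on finite grids. Together with (5.8), this proves the first assertion.

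Now fix a state-feedback profile and put $\tau=1/(8\log M)$. For large $M$, Proposition 5.3 applies on $[\tau,2\tau]$ with $\kappa_0=\tau^2$ and $\eta_0=\tau^4$. So, with probability at least $1/2$,
$$
\sup_{t\le2\tau}\frac1M\sum_i|x^i_t|^2>c_0\tau^{10}.
$$
On the other hand, Itô's formula writes $\frac1M\sum_i|x^{*,i}_t|^2-\mathbb E|x^*_t|^2$ as an average of i.i.d. centred drift terms and martingales. Its supremum over $t$ has expectation at most $CM^{-1/2}$. By (5.5),
$$
\mathbb E\sup_{t\le2\tau}\frac1M\sum_i|x^{*,i}_t|^2\le C\big(\tau^{12}+M^{-1/2}\big)=o(\tau^{10}).
$$
Thus $\sup_tr_t\ge\frac12\sqrt{c_0}\,\tau^5$ with probability at least $1/4$ for large $M$, uniformly over profiles.

The process $r$ is $3$-Lipschitz and starts at zero, so $\int_0^1r_t^2dt\ge(\sup_tr_t)^3/9$. Inserting this in (5.8) gives $J^M-V\ge c\tau^{15}-CM^{-1/2}$, which proves the second assertion. $\square$

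**Remark 5.5.** We do not claim that the exponent $15$ is optimal. The example attaining the exponent $2$ has Markovian dynamics, but its cost depends on the whole marginal flow. We have not determined the optimal rate for the subclass with Markovian running and terminal costs, for $d=1$, or for dynamics that are merely Wasserstein-Lipschitz in the law.

## 6 Detailed Proofs

### 6.1 Proofs in Section 3

**Proof of Lemma 3.1.** Let $\Xi=|\frac1M\sum_iF^i-\mathbb E_{\mathbb Q}F^1|$. Then $\mathbb E_{\mathbb Q}\Xi\le K/\sqrt M$, and changing one variable changes $\Xi$ by at most $2K/M$. The bounded differences inequality gives
$$
\mathbb Q\big(\Xi>K/\sqrt M+u\big)\le e^{-Mu^2/(2K^2)}.
$$
Hence $\mathbb E_{\mathbb Q}\exp(M\Xi^2/(8K^2))\le C$. Apply the entropy inequality $\mathbb E_{\mathbb P}F\le H(\mathbb P|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$ to $F=M\Xi^2/(8K^2)$. $\square$

**Proof of Lemma 3.2.** Let $r$ be the reciprocal of a positive integer. For a path $x$, define $x^{[r]}_t$ as follows: evaluate $x$ at the last multiple of $r^4$ not exceeding $t$, clip each coordinate to $[-1/r,1/r]$, and round down to $r\mathbb Z$. There are $K_r\le Cr^{-2d-4}$ pairs consisting of a grid time and a possible rounded value.

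If $X$ is $L$-bounded, its oscillation on one time cell has fourth moment at most $Cr^8$. The maximum over the $r^{-4}$ cells therefore has second moment at most $Cr^2$. The clipping error has second moment at most $r^2\mathbb E\|X\|_\infty^4$. Consequently,
$$
\mathbb E\|X-X^{[r]}\|_\infty^2\le Cr^2. \tag{6.1}
$$
Clipping is $1$-Lipschitz, so
$$
\|X^i-(Y^i)^{[r]}\|_\infty\le\|X^i-(X^i)^{[r]}\|_\infty+\|X^i-Y^i\|_\infty+Cr .
$$
For laws on the rounded values, $\mathcal W_2^2$ is at most $Cr^{-2}$ times the sum of the absolute differences of their masses. Apply Lemma 3.1 to the $K_r$ indicators describing $(Y^i)^{[r]}$. Apply (6.1) to $X^i$ under $\mathbb P$ and to $Y^1$ under $\mathbb Q$. This gives
$$
\mathbb E_{\mathbb P}\,\mathbf d_1(\mu^M,\nu)^2\le\frac CM\sum_i\mathbb E_{\mathbb P}\|X^i-Y^i\|_\infty^2+Cr^2+Cr^{-2d-6}(h+M^{-1})^{1/2}.
$$
Choose $r$ comparable to $(h+M^{-1})^\gamma$. $\square$

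**Proof of Proposition 3.3.**

**Step 1. Reduction to noise feedback.** Every progressive control is a limit, in $dt\otimes d\mathbb P$ measure, of adapted step controls on deterministic grids [15, Lemma 3.2.6]. The costs converge by continuity in $a$, dominated convergence and Gronwall's lemma.

For a step control, the increments of $W$ after $t_k$ are independent of $\mathcal F_{t_k}$. So the conditional law of $\alpha_{t_k}$, given $\xi$, $W$ and the earlier actions, depends on $W$ only through $W_{\cdot\wedge t_k}$. Sample these conditional laws successively, using independent uniforms extracted from one seed. This defines a noise-feedback policy with the same law of $(\xi,W,\alpha)$, and hence the same cost.

**Step 2. The upper bound.** Let all particles use $\psi$, and let $Y^i$ solve (2.1) with inputs $(\xi^i,U^i,W^i)$. The processes $X^i$ and $Y^i$ have identical controls. If $\mu^Y$ is the empirical flow of the $Y^i$, then Gronwall's lemma and Lemma 3.2 with $\mathbb P=\mathbb Q$ give
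$$
\frac1M\sum_i\mathbb E\|X^i-Y^i\|_\infty^2\le C\,\mathbb E\,\mathbf d_1(\mu^Y,\mu)^2\le CM^{-2\gamma}.
$$
Thus $|J^M-J(\psi)|\le CM^{-\gamma}$. This is the coupling argument of [3].

**Step 3. The lower bound.** We condition on a statistic of small entropy, an idea familiar from mean-field decompositions of Gibbs measures [1]. Fix a centralised control, and let $\Pi$ be the empirical flow of the paths $(X^i)^{[r]}$. It takes at most $(M+1)^{K_r}$ values. For a value $\pi$ of probability $p_\pi>0$, define
$$
\mathbb P_\pi=\mathbb P(\,\cdot\mid\Pi=\pi),\qquad h_\pi=\frac1M\log\frac1{p_\pi},\qquad e_\pi^2=\mathbb E_\pi\,\mathbf d_1(\mu^M,\pi)^2 .
$$
Then $\sum_\pi p_\pi e_\pi^2\le Cr^2$ by (6.1), and $\sum_\pi p_\pi h_\pi\le K_r\log(M+1)/M$.

Föllmer's entropy formula [11, 19] provides progressive processes $u^i$ such that $\beta^i=W^i-\int u^i\,dt$ are Brownian motions under $\mathbb P_\pi$ and
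$$
H\big(\mathbb P_\pi|_{\mathcal F_0}\,\big|\,\mathbb P|_{\mathcal F_0}\big)+\frac12\sum_i\mathbb E_\pi\int_0^1|u^i_t|^2dt=H(\mathbb P_\pi|\mathbb P)=Mh_\pi .
$$
Adjoin to $\mathcal F_0$ an independent uniform index $\iota$ and an independent uniform variable. By superadditivity and convexity of entropy, $H(\mathcal L_\pi(\xi^\iota)|\nu_0)\le h_\pi$. By Pinsker's inequality, there is an $\mathcal F_0$-measurable $\xi'\sim\nu_0$ with $\mathbb E_\pi|\xi'-\xi^\iota|^2\le C\sqrt{h_\pi}$.

Let $(X',\mu')$ solve (2.1) for the control system $(\xi',\beta^\iota,\alpha^\iota)$ under $\mathbb P_\pi$. The law of $X^\iota_t$ is $\mathbb E_\pi\mu^M_t$, which is within $e_\pi$ of $\pi_t$ by convexity of $\mathcal W_2^2$. Therefore
$$
\mathbb E_\pi\,\mathbf d_t(\mu^M,\mu')^2\le Ce_\pi^2+C\sup_{s\le t}\mathbb E_\pi|X^\iota_s-X'_s|^2 .
$$
Written in terms of $\beta^\iota$, the equation for $X^\iota$ has the extra drift $\sigma u^\iota$, and $\mathbb E_\pi\int|u^\iota|^2\le2h_\pi$. Gronwall's lemma and the Lipschitz bounds on the costs give
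$$
V\le\mathbb E_\pi\Phi(X',\mu',\alpha^\iota)\le\frac1M\sum_i\mathbb E_\pi\Phi(X^i,\mu^M,\alpha^i)+C\big(e_\pi+h_\pi^{1/4}+h_\pi^{1/2}\big).
$$
Choose $r$ comparable to $M^{-\gamma}$, so that $\sum_\pi p_\pi h_\pi\le CM^{-1/2}$. Averaging over $\pi$ and using Jensen's inequality yields $V\le J^M+CM^{-\gamma}$. $\square$

### 6.2 Proofs in Section 4

**Proof of Lemma 4.2.** If $\rho u$ is a singular value of $\varsigma$, the corresponding eigenvalue of $R$ is $u^2/(1+u^2)\in[0,1)$. Any remaining eigenvalues are zero. This gives the algebraic assertions and smoothness. Also $\|\varsigma\Gamma\|_{\rm op}\le1$ and $\|\Gamma\|_{\rm op}\le1/(2\rho)$. Since $|\varsigma-\bar\varsigma|\le\rho$, we get $\|\bar\varsigma\Gamma\|_{\rm op}\le3/2$.

We have $\Sigma_j=\rho F_j(\varsigma/\rho)$, where the odd functions
$$
F_1(u)=u-\frac u{1+u^2},\qquad F_2(u)=\frac{u\sqrt{1+2u^2}}{1+u^2}
$$
act on singular values. The functions $F_1(u)-u$ and $F_2(u)$ are bounded, which gives the second estimate.

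Both $F_j'(u)$ and $F_j(u)-uF_j'(u)$ are bounded. The latter bound makes $\rho F_j(\varsigma/\rho)$ uniformly Lipschitz in $\rho$. For the dependence on $\varsigma$, recall that symmetric matrices $P,P'$ with orthonormal eigenpairs $(\lambda_k,e_k)$ and $(\lambda'_l,e'_l)$ satisfy
$$
|F(P)-F(P')|^2=\sum_{k,l}|F(\lambda_k)-F(\lambda'_l)|^2(e_k\cdot e'_l)^2\le\operatorname{Lip}(F)^2\,|P-P'|^2 .
$$
Apply this to the symmetric dilation $\begin{pmatrix}0&\varsigma\\\varsigma^\top&0\end{pmatrix}$ with $\rho$ fixed. Finally, $\rho$ is $1$-Lipschitz in $\varsigma$. $\square$

### 6.3 Proofs in Section 5

**Proof of Lemma 5.4.** The drift is nonincreasing in $x$, which gives pathwise uniqueness and comparison of solutions. For existence, replace $\operatorname{sgn}(x)$ by $\tanh(jx)$. Since
$$
(x-y)\big(\tanh(jx)-\tanh(j'y)\big)\ge-1/j-1/j',
$$
the resulting solutions are uniformly Cauchy. Their limit has quadratic variation $\int\eta^2dt$, so it spends no time at zero, and it therefore solves the equation. Symmetry follows from uniqueness.

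Fix $t>0$. Put $l=\eta(t)^2/\kappa(t)$ and $\Psi(x)=\cosh(x/l)$. For $s\le t$ we have $\eta(s)^2\le l\kappa(s)$. Using $\sinh|u|\ge\cosh u-1$, Itô's formula gives
$$
\frac d{ds}\mathbb E\Psi(x^*_s)\le\frac{\kappa(s)}l\Big(1-\frac12\mathbb E\Psi(x^*_s)\Big).
$$
Hence $\mathbb E\Psi(x^*_t)\le2$, and (5.5) follows from $\cosh u\ge1+u^2/2$.

For $s\le t$, the Markov property gives $\mathbb E[x^*_t|\mathcal F_s]=\phi_{s,t}(x^*_s)$. The function $\phi_{s,t}$ is odd by symmetry and nondecreasing by comparison. Therefore
$$
\mathbb E\big[x^*_t(\hat x_t-x^*_t)\big]=\mathbb E\int_0^t\kappa(s)\big(\operatorname{sgn}(x^*_s)-\alpha_s\big)\phi_{s,t}(x^*_s)\,ds\ge0.\qquad\square
$$
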